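# Sharp worst-case error bounds for two-phase salt-and-pepper noise removal with an arbitrary convex potential

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** In this paper, we determine up to absolute constants the worst-case error of the two-phase method for every even convex potential that vanishes only at zero. We assume that pixels are clean independently with probability $q\le 3/4$ and that the noise is detected exactly. The worst-case expected squared error, per unit of contrast and of total variation, is comparable to an explicit length $L$, provided that the image side is at least $L$. A fixed potential attains the minimax order $q^{-1/2}$ if and only if it satisfies a superquadratic growth condition near zero. The usual convex edge-preserving potentials all lose a factor of order at least $\sqrt{\log(1/q)}$, however they are tuned. For the Huber function we find the sharp joint dependence on its parameter and on the noise level.

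**KEYWORDS:** image processing, two-phase method, edge-preserving potential, discrete capacity, minimax error

**MSC2020:** 94A08 62G05 49J40 90C25

## INTRODUCTION

Salt-and-pepper noise replaces a random set of pixels by the extreme gray levels and leaves the other pixels intact. The two-phase method of Chan et al [1] first locates the corrupted pixels and then recomputes them by a variational method. Once the data-fitting term is dropped [2], the second phase minimizes

$$\mathscr F(u)=\sum_{z\in\mathscr N}\Big\{\sum_{y\in\mathscr V_z\setminus\mathscr N}\varphi(u(z)-x(y))+\frac12\sum_{y\in\mathscr V_z\cap\mathscr N}\varphi(u(z)-u(y))\Big\}.\tag{1}$$

Here $x$ is the original image on $\mathscr A=\{1,\dots,N\}^2$ with gray levels in $[0,1]$, $\mathscr N$ is the set of noisy pixels, and $\mathscr V_z$ is the set of horizontal and vertical neighbors of $z$.

The potential $\varphi$ is normally chosen to be edge-preserving. The standard conditions for this [3] imply that $\varphi(t)/t^2$ is nonincreasing for $t>0$. An example is the Huber function

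$$\varphi_\alpha(t)=\begin{cases}t^2/(2\alpha),&|t|\le\alpha,\\ |t|-\alpha/2,&|t|>\alpha.\end{cases}\tag{2}$$

Many conjugate gradient methods have been designed for (1), see [4, 5]. Recently, Gao and Wu [6] gave a globally convergent one and tested it with (2). The peak signal to noise ratios of its three variants differ by less than 0.5 dB, whereas raising the noise level from 0.3 to 0.9 costs more than 6 dB on each test image. This suggests that the quality is decided by the minimizer rather than by the solver. However, convergence theorems do not say how far the minimizer is from the original image, or which potential should be used.

Let $1-q$ be the noise level. As far as we know, the closest earlier result is due to Cai et al [7], who treat $\varphi(t)=|t|$ with a random sample of fixed size. For images of total variation $O(N)$, they bound the mean square error by $O((qN)^{-1/2}\log^{3/2}N)$ with high probability. They also allow measurement errors and higher dimensions.

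On random geometric graphs, Slepčev and Thorpe [8] studied when power potentials produce spikes at the data. Calder et al [9] proved error bounds there for the quadratic potential by random walks, and left open the corresponding well-posedness result for other powers. Hu et al [10] found, up to logarithms, the minimax rate for bounded functions of bounded variation under noisy sampling. None of these works gives the sharp error of (1) with (2).

Motivated by [6] and [7], we treat all convex potentials at once. Suppose that $\varphi$ is even, convex and zero only at the origin, that the noise is independent and exactly detected, and that $q\le3/4$. We define a length $L=L(\varphi,q)$ by a one-dimensional minimization. For $N\ge L$, we prove that the minimizer $u$ satisfies

$$\sup_x\frac{\mathbb E\|u-x\|^2}{\operatorname{osc}(x)\operatorname{TV}(x)}\asymp L\tag{3}$$

with absolute constants, where $\operatorname{osc}(x)=\max x-\min x$ and $\operatorname{TV}$ is the total variation. No error is counted when every pixel is corrupted. No smoothness, strict convexity or growth condition is imposed on $\varphi$.

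Since $L\le4/q$, the expected mean square error for the images considered in [7] is $O((qN)^{-1})$ for every such potential. For the Huber function, uniformly in $\alpha>0$,

$$L\asymp\min\Big\{\frac1q,\ \sqrt{\frac{\log(1/q)+1/\alpha}{q}}\Big\}.\tag{4}$$

We also characterize the potentials that attain the minimax order $q^{-1/2}$. The cubic potential does so, and no potential with $\varphi(t)/t^2$ nonincreasing does.

The idea that small pinned sets act through their capacity comes from homogenization theory [11], and Sigalotti [12] developed it on periodic lattices. We also use Maz'ya's truncation method and De Giorgi's level-set method [13, 14]. Large errors are estimated by energy and small errors by a local decay estimate. A dilation inequality for the planar capacity shows that these two ranges leave no gap, whatever the potential.

## RESOLUTION LENGTH

In this section, we fix the notation and define $L$. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. The norm $\|\cdot\|$ is the unnormalized Euclidean norm. We write $\vee$ and $\wedge$ for maximum and minimum, and an empty maximum is zero.

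A *bond* is a pair $e=\{y,z\}$ of neighboring pixels, and $|\nabla_ef|=|f(y)-f(z)|$. For $D\subset\mathscr A$, put

$$\mathscr E(f;D)=\sum_{e\subset D}\varphi(|\nabla_ef|),\qquad \operatorname{TV}(f;D)=\sum_{e\subset D}|\nabla_ef|.$$

We omit $D$ when $D=\mathscr A$. Let $K=\mathscr A\setminus\mathscr N$ be the set of clean pixels. Minimizing (1) is the same as minimizing $\mathscr E(u)$ subject to $u=x$ on $K$.

Convexity and $\varphi(0)=0$ give, for $s,t\ge0$ and $\lambda\ge1$,

$$\varphi(\lambda t)\ge\lambda\varphi(t),\qquad\varphi(s+t)\ge\varphi(s)+\varphi(t).\tag{5}$$

If at most $n$ nonnegative numbers $d_i$ have sum at least $\Delta$, then Jensen's inequality gives

$$\sum_i\varphi(d_i)\ge n\varphi(\Delta/n).\tag{6}$$

Let $R=\lceil q^{-1/2}\rceil$, so that $1\le qR^2\le4$. Define the capacity

$$\psi(h)=\min\Big\{\sum_{r=1}^Rr\varphi(d_r):\ d_r\ge0,\ \sum_{r=1}^Rd_r=h\Big\}.\tag{7}$$

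The length $\ell(h)$ and the *resolution length* $L$ are defined by

$$R^2\varphi\big(h/\ell(h)\big)=\psi(h),\qquad L=\sup_{0<h\le1}\ell(h).\tag{8}$$

Roughly, $\psi(h)$ is the cost of matching one clean pixel by a spike of height $h$. A ramp of height $h$ and width $\ell(h)$ costs as much per pixel as placing such a spike at every clean pixel.

The function $\psi$ is convex and increasing with $\psi(0)=0$, and $\ell$ is continuous on $(0,\infty)$. By (6) and the choice $d_r=h/R$, we have $R\varphi(h/R)\le\psi(h)\le R^2\varphi(h/R)$. Hence, for $0<t\le h$,

$$R\le\ell(h)\le R^2,\qquad\psi(t)\le\frac th\psi(h),\qquad\ell(t)\ge\frac th\ell(h).\tag{9}$$

For a minimizer $(d_r)$ of (7), define the spike $\zeta_h(k)=\sum_{r>|k|_\infty}d_r$ on $\mathbb Z^2$. It equals $h$ at the origin and vanishes for $|k|_\infty\ge R$. At most $8r$ bonds join the layers $|k|_\infty=r-1$ and $|k|_\infty=r$. An increment of a maximum is at most the largest of the increments. Therefore, for any weights $b_y\in[0,1]$,

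$$\mathscr E\Big(\max_yb_y\zeta_h(\cdot-y)\Big)\le8\psi(h)\sum_yb_y.\tag{10}$$

## ERROR ANALYSIS

In this section, we prove (3) under the following assumption, which is in force in all statements.

**Assumption 1**

(i) The potential $\varphi:\mathbb R\to[0,\infty)$ is even and convex, and vanishes only at $0$.

(ii) Each pixel belongs to $K$ independently with probability $q\in(0,3/4]$, and the first phase identifies $K$ exactly.

(iii) $N\ge L$. By (9), this holds for all potentials if $N\ge4/q$.

Exact detection is possible whenever $x$ avoids the two extreme gray levels. A *restoration method* is any rule, possibly randomized, that computes an image $\hat x$ from $K$ and $x|_K$. Its risk is

$$\mathscr R(\hat x)=\sup_x\frac{\mathbb E\|\hat x-x\|^2}{\operatorname{osc}(x)\operatorname{TV}(x)},\tag{11}$$

where the supremum is over nonconstant $x:\mathscr A\to[0,1]$. The error is counted as zero on the event $K=\emptyset$, which has probability at most $e^{-qN^2}\le e^{-1}$. We write $u$ for a minimizer of (1), extended by $x$ on $K$. If there are several, any rule based on the data may select one.

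**Lemma 1** *Let $K\neq\emptyset$.*

*(a) Every connected component of $\{u>s\}$ or of $\{u<s\}$ meets $K$. In particular, $0\le u\le1$.*

*(b) If $w\ge x$ on $K$, then $\mathscr E(u\vee w)\le\mathscr E(w)$ and $\mathscr E((u-w)_+/2)\le\mathscr E(w)$.*

*Proof:* If a component misses $K$, replacing $u$ by $s$ on it strictly lowers the energy. This proves (a).

On every bond, the signed increments of $u\vee w$ and $u\wedge w$ lie between those of $u$ and $w$ and have the same sum. By convexity,

$$\mathscr E(u\vee w)+\mathscr E(u\wedge w)\le\mathscr E(u)+\mathscr E(w).$$

Since $u\wedge w=x$ on $K$, we have $\mathscr E(u\wedge w)\ge\mathscr E(u)$, which gives the first inequality in (b). The second follows from $(u-w)_+=(u\vee w)-w$ and convexity. □

The next lemma is the dilation inequality. It takes the place of a growth condition on $\varphi$.

**Lemma 2** *If $0<t\le h\le1$ and $t\ell(h)\ge12R$, then $\psi(t)\ge t^2\psi(2)/25$.*

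*Proof:* Let $(d_r)$ attain $\psi(t)$, and put $\lambda=\lceil4/t\rceil\le5/t$. Suppose that $\sum_{r>R/\lambda}d_r\ge t/2$. By hypothesis, $t/(2R)\ge(6/h)\,h/\ell(h)$. Then (6) and (5) give

$$\psi(t)\ge\frac R\lambda\,R\,\varphi\Big(\frac t{2R}\Big)\ge\frac{tR^2}5\cdot\frac6h\,\varphi\Big(\frac h{\ell(h)}\Big)=\frac{6t}{5h}\psi(h),$$

contrary to (9). Hence $\sum_{r\le R/\lambda}d_r>t/2$.

Now repeat each $d_r$ with $r\le R/\lambda$ exactly $\lambda$ times. The new sequence has length at most $R$ and sum at least $\lambda t/2\ge2$. The copies of $d_r$ have indices at most $\lambda r$. Thus $\psi(2)\le\lambda^2\psi(t)$. □

The numbers $\sigma=4^jR$, $j\ge0$, are called *scales*. A *$\sigma$-box* is a rectangle of pixels with both side lengths in $[\sigma,2\sigma]$. For each rectangle $D$ with sides at least $\sigma$, fix a partition $\mathscr P_\sigma(D)$ into $\sigma$-boxes. The members of $\mathscr P_R(Q)$ are the *cells* of a $\sigma$-box $Q$. We call $Q$ *good* if at least half of its cells meet $K$.

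**Lemma 3** *(a) Let $D$ be a rectangle with sides at most $n$. If $S,T\subset D$ and $f(y)-f(z)\ge\Delta>0$ for all $y\in S$, $z\in T$, then*

$$\mathscr E(f;D)\ge2n^{-2}|S||T|\,\varphi\big(\Delta/(2n)\big).$$

*(b) Let $Q$ be a good $\sigma$-box, and let $f\ge0$ vanish on $K\cap Q$. Then, for every $t>0$,*

$$\mathscr E(f;Q)\ge c\,|\{f\ge8t\}\cap Q|\ \varphi\big(t/(\sigma\vee\ell(t))\big).$$

*Proof:* Join each pair in $S\times T$ by a horizontal segment followed by a vertical one. By (6), each path has energy at least $2n\varphi(\Delta/(2n))$. Each bond is used by at most $n^3$ pairs. This proves (a).

For (b), put $S=\{f\ge8t\}\cap Q$ and $T=\{f\le4t\}\cap Q$. If $|T|\ge\sigma^2/32$, then (a) gives $\mathscr E(f;Q)\ge|S|\varphi(t/\sigma)/64$, as required.

Otherwise, let $\nu\ge\sigma^2/(4R^2)$ be the number of cells, so that $|T|<\nu R^2/8$. Fewer than $\nu/4$ cells contain $R^2/2$ or more pixels of $T$. Hence at least $\nu/4$ cells $D$ contain both a clean pixel $y$ and at least $R^2/2$ pixels $z$ with $f(z)>4t$.

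Fix such $D$ and $y$. Join $y$ to each such $z$ by a shortest lattice path that stays within distance $2$ of the segment $[y,z]$. This path lies in $D$. Let $\delta_1,\dots,\delta_{4R}$ be the absolute increments of $f$ along it, padded with zeros. Let $d_j$ be the mean of $\delta_{4j-3},\dots,\delta_{4j}$. Then $\sum_jd_j\ge t$, so

$$\sum_{r=1}^{4R}r\varphi(\delta_r)\ge\sum_{j=1}^Rj\varphi(d_j)\ge\psi(t).$$

A given bond has the same index $r$ on all paths that use it. The endpoints of these paths lie in a sector with vertex $y$, radius $3R$ and angle at most $C/r$. Their number is therefore at most $CR(R/r+1)\le CR^2/r$.

Summing the last display over $z$ gives $\mathscr E(f;D)\ge c\psi(t)$. Summing over the cells gives

$$\mathscr E(f;Q)\ge c\sigma^2R^{-2}\psi(t)\ge c|S|\varphi(t/\ell(t)).\qquad\square$$

Write $B(z,\rho)=\{y\in\mathscr A:|y-z|_\infty\le\rho\}$. We now prove the local decay estimate.

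**Lemma 4** *There is an absolute integer $\Lambda\ge512$ with the following property. Let $K\ne\emptyset$, let $\sigma$ be a scale, and put $\rho=\Lambda\sigma$ and $B_i=B(z,i\rho)$. Suppose that $\sigma>N$ or that all members of $\mathscr P_\sigma(B_3)$ are good. If $a\in\mathbb R$, $m>0$ and*

$$x\le a\ \text{ on }K\cap B_4,\qquad u\le a+m\ \text{ on }B_4,\qquad\ell(m/512)\le\sigma,$$

*then $u\le a+m/32$ on $B_1$.*

*Proof:* We first show that, for $s\ge a$ and $i\in\{2,3\}$,

$$\mathscr E((u-s)_+;B_i)\le4\,|\{u>s\}\cap B_{i+1}|\ \varphi(m/\rho).\tag{12}$$

Put $\beta(y)=s+(m/\rho)(|y-z|_\infty-i\rho)_+$. Let $\tilde u=u\wedge\beta$ on $B_{i+1}$ and $\tilde u=u$ elsewhere. Every changed pixel $y$ satisfies $u(y)>s$ and $|y-z|_\infty<(i+1)\rho$. In particular, $\tilde u=x$ on $K$.

On bonds inside $B_i$, we have $|\nabla_eu|=|\nabla_e\tilde u|+|\nabla_e(u-s)_+|$. On the other bonds with a changed endpoint, $|\nabla_e\tilde u|\le|\nabla_eu|\vee(m/\rho)$. Now (12) follows from (5) and $\mathscr E(u)\le\mathscr E(\tilde u)$.

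Suppose that $u>a+m/32$ somewhere in $B_1$. By Lemma 1(a), a path in $\{u>a+m/32\}$ leads from $B_1$ to a clean pixel, which must lie outside $B_4$. In particular, $N>4\rho$. Put

$$f=(u-a-m/64)_+,\qquad n=|\{f>0\}\cap B_3|\ge1.$$

Apply Lemma 3(b) to $(u-a)_+$ with $t=m/512$ on each member of $\mathscr P_\sigma(B_3)$. Together with (12) for $i=3$, this gives

$$cn\,\varphi\Big(\frac\Lambda{512}\cdot\frac m\rho\Big)\le C\rho^2\varphi\Big(\frac m\rho\Big).$$

By (5), $n\le C\rho^2/\Lambda$. We fix $\Lambda$ so large that this implies $n<\rho^2/512$.

Before leaving $B_2$, the path meets $\rho$ distinct rows or $\rho$ distinct columns of $B_2$, say rows. Each has at least $2\rho$ pixels, so at least $\rho/2$ of them contain a zero of $f$. On the path, $f>m/64$. Hence $\operatorname{TV}(f;B_2)\ge\rho m/128$.

At most $4n$ bonds contribute to this sum. By (6), and by (12) for $i=2$,

$$4n\,\varphi\Big(\frac{\rho m}{512n}\Big)\le\mathscr E(f;B_2)\le4n\,\varphi\Big(\frac m\rho\Big).$$

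Since $\varphi$ is strictly increasing on $[0,\infty)$, we get $n\ge\rho^2/512$, a contradiction. □

**Lemma 5** *There is an image $w$, depending on $K$, such that $w\ge x$ on $K$ and*

$$\mathbb E\,\mathscr E(w)\le CR^{-2}\psi(2)L\operatorname{TV}(x),\qquad\mathbb E\|w-x\|^2\le CL\operatorname{TV}(x).$$

*Proof:* Put $\ell_1=\ell(1)\le L$. Extend $x$ to $\mathbb Z^2$ by repeated mirror reflection. Let $v(z)$ be its mean over the square of side $2\lceil\ell_1\rceil+1$ centered at $z$.

The extension lives on a torus of side $2N$. There, averaging does not increase the total variation. A shift by $k$ changes an image in the $\ell^1$ norm by at most $|k|_\infty$ times its total variation. By symmetry, we obtain on $\mathscr A$

$$0\le v\le1,\quad|\nabla_ev|\le\frac1{2\ell_1},\quad\operatorname{TV}(v)\le\operatorname{TV}(x),\quad\|v-x\|_1\le2\ell_1\operatorname{TV}(x).\tag{13}$$

Let $g=(x-v)_+$, $P=\frac12\max_{y\in K}g(y)\zeta_2(\cdot-y)$ and $w=v+P$. Then $w\ge x$ on $K$. By (5), (10) and (13),

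$$\mathscr E(w)\le\tfrac12\mathscr E(2v)+\tfrac12\mathscr E(2P)\le\ell_1\varphi(1/\ell_1)\operatorname{TV}(x)+4\psi(2)\sum_{y\in K}g(y).$$

Here $\varphi(1/\ell_1)\le R^{-2}\psi(2)$ and $\mathbb E\sum_Kg\le8R^{-2}\ell_1\operatorname{TV}(x)$. This proves the first bound. The second follows from $|w-x|\le|v-x|+P\le2$ and $\|P\|_1\le4R^2\sum_Kg$. □

Call a scale $\sigma$ *admissible at $z$* if either $\sigma>N$, or the member of $\mathscr P_\sigma(\mathscr A)$ containing $z$ and all members of $\mathscr P_\sigma(B(z,3\Lambda\sigma))$ are good. Let $Z(z)$ be the smallest scale such that all scales $\sigma\ge Z(z)$ are admissible at $z$. Put

$$\mu(z,\rho)=\max_{y\in K\cap B(z,\rho)}|x(y)-x(z)|.$$

When $K$ is enlarged, $Z(z)$ cannot increase and $\mu(z,\rho)$ cannot decrease.

**Lemma 6** *We have $\mathbb EZ(z)^3\le CR^3$. For every integer $\rho\ge R$,*

$$\sum_z\mathbb E\mu(z,\rho)\le C\rho^2R^{-1}\operatorname{TV}(x).$$

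*Proof:* The cells of a box meet $K$ independently, each with probability at least $1-e^{-1}>0.6$. By Hoeffding's inequality, a $\sigma$-box fails to be good with probability at most $e^{-c\sigma^2/R^2}$. Admissibility involves at most $C$ boxes. Summing over scales gives $\mathbb P(Z(z)>\sigma)\le Ce^{-c\sigma^2/R^2}$, and the first claim follows.

Let $\bar x_z$ be the mean of $x$ on $B=B(z,\rho)$. This rectangle has aspect ratio at most $2$. The planar Sobolev–Poincaré inequality for functions of bounded variation [15], applied to the piecewise constant extension of $x$, states that

$$\Big(\sum_{y\in B}|x(y)-\bar x_z|^2\Big)^{1/2}\le C\operatorname{TV}(x;B).$$

We bound the maximum over $K\cap B$ by the Euclidean norm and use Jensen's inequality. This gives

$$\mathbb E\mu(z,\rho)\le C\sqrt q\,\operatorname{TV}(x;B)+|\bar x_z-x(z)|.$$

Each bond lies in at most $9\rho^2$ of the rectangles $B$. For each shift $k$, the sum of $|x(z+k)-x(z)|$ over $z,z+k\in\mathscr A$ is at most $|k|_\infty\operatorname{TV}(x)$. At most $9(\rho\wedge N)^2$ shifts occur, and $|B|\ge(\rho\wedge N)^2$. Hence $\sum_z|\bar x_z-x(z)|\le9\rho\operatorname{TV}(x)$. The second claim follows because $\sqrt q\le2/R$ and $\rho\ge R$. □

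**Lemma 7** *Every restoration method satisfies $\mathscr R(\hat x)\ge cR$.*

*Proof:* Let $G$ be a square of side $b=\lfloor R/2\rfloor\ge R/3$, and put $x_1=\mathbf 1_G$ and $x_0=x_1/2$. With probability at least $e^{-2}(1-e^{-3/4})$, the set $K$ is nonempty and misses $G$. The two images then give the same data, and

$$\|\hat x-x_0\|^2+\|\hat x-x_1\|^2\ge b^2/8.$$

Since $\operatorname{osc}(x_i)\operatorname{TV}(x_i)\le4b$, the claim follows. □

**Theorem 1** *There are absolute constants $c,C>0$ such that, whenever Assumption 1 holds,*

$$cL\le\mathscr R(u)\le CL.$$

*Proof: Upper bound.* Let $h=\operatorname{osc}(x)$. Replacing $x$ by $(x-\min x)/h$ and $\varphi$ by $\varphi(h\,\cdot)$ replaces $\ell$ by $\ell(h\,\cdot)$, and so does not increase $L$. Using also the symmetry $x\mapsto1-x$, it suffices to prove

$$\mathbb E\|(u-x)_+\|^2\le CL\operatorname{TV}(x)\qquad\text{for all }x:\mathscr A\to[0,1].$$

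Let $K\neq\emptyset$, take $w$ from Lemma 5, and put $\Delta=u-x\le1$ and $L_t=\max_{t\le h\le1}\ell(h)$. To each pixel with $\Delta(z)>0$, assign the power of two $t=t(z)$ with

$$512t\le\Delta(z)<1024t.$$

We divide these pixels into three classes.

*Class 1: $w(z)-x(z)\ge\Delta(z)/2$.* These pixels contribute at most $4\|w-x\|^2$, and Lemma 5 applies.

*Class 2: $z$ is not in Class 1, and $tL_t\ge12Z(z)$.* Put $f=(u-w)_+/2$. For each power of two $t$, put $f_t=(f-8t)_+\wedge8t$. These functions vanish on $K$. The intervals $(8t,16t)$ are disjoint, so (5) and Lemma 1(b) give

$$\sum_t\mathscr E(f_t)\le\mathscr E(f)\le\mathscr E(w).$$

Let $n_t$ be the number of pixels in Class 2 with $t(z)=t$, and suppose that $n_t>0$. At each such pixel, $f(z)\ge128t$, so $f_t(z)=8t$. Moreover, $\ell(t)\ge tL_t\ge Z(z)$ by (9).

Let $\sigma$ be the largest scale not exceeding $\ell(t)$. Then $Z(z)\le\sigma\le N$, so each of these pixels lies in a good member of $\mathscr P_\sigma(\mathscr A)$. Since $tL_t\ge12R$, Lemma 3(b) and Lemma 2 yield

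$$\mathscr E(f_t)\ge cn_tR^{-2}\psi(t)\ge cn_tt^2R^{-2}\psi(2).$$

Thus Class 2 contributes at most $C\sum_tn_tt^2\le CR^2\mathscr E(w)/\psi(2)$. By Lemma 5, the expectation of this is at most $CL\operatorname{TV}(x)$.

*Class 3: $z$ is not in Class 1, and $tL_t<12Z(z)$.* Let $\sigma$ be the smallest scale with $\sigma\ge L_t\vee Z(z)$. Then

$$t\sigma\le48Z(z),\qquad\sigma\le4(L\vee Z(z)).$$

Put $\rho_j=4^j\Lambda\sigma$ and $M_j=\max_{B(z,\rho_j)}u-x(z)$. As $512t\le M_j\le1$, we have $\ell(M_j/512)\le L_t\le\sigma$. We may therefore apply Lemma 4 at the scale $4^j\sigma$, with $a=x(z)+\mu(z,\rho_{j+1})$ and $m=M_{j+1}$. It gives

$$M_j\le\mu(z,\rho_{j+1})+M_{j+1}/32.$$

Iterating this inequality, we find

$$\Delta(z)\le M_0\le Y_\sigma(z):=\sum_{j\ge0}32^{-j}\mu(z,4^{j+1}\Lambda\sigma).$$

We also have $\Delta(z)<1024t\le CZ(z)/\sigma$. Hence Class 3 contributes at most

$$C\sum_z\sum_\sigma\sigma^{-1}W_\sigma(z)Y_\sigma(z),\qquad W_\sigma(z)=Z(z)\mathbf 1_{\{\sigma\le4(L\vee Z(z))\}},$$

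where the inner sum now runs over all scales.

For fixed $\sigma$, the variable $W_\sigma(z)$ is nonincreasing in $K$ and $Y_\sigma(z)$ is nondecreasing in $K$. Harris's inequality [16] states that such functions of independent variables satisfy $\mathbb E[WY]\le\mathbb EW\,\mathbb EY$.

By Lemma 6, $\sum_z\mathbb EY_\sigma(z)\le C\sigma^2R^{-1}\operatorname{TV}(x)$ and $\mathbb EW_\sigma(z)\le CR$. If $\sigma>4L$, then $W_\sigma(z)\le16Z(z)^3/\sigma^2$, so $\mathbb EW_\sigma(z)\le CR^3/\sigma^2$. The expected contribution of Class 3 is thus at most

$$C\operatorname{TV}(x)\Big(\sum_{\sigma\le4L}\sigma+\sum_{\sigma>4L}\frac{R^2}\sigma\Big)\le CL\operatorname{TV}(x).$$

*Lower bound.* Choose $h\le1$ with $\ell=\ell(h)\ge L/2$, and put $b=\lfloor10^{-6}\ell\rfloor$. If $b<R$, then $L\le CR$ and Lemma 7 suffices. Assume therefore that $b\ge R$.

Take any number $k\ge1$ of disjoint squares $D_i\subset\mathscr A$ of side $5b$. Let $G$ be the union of their central squares of side $b$, and let $x=h\mathbf 1_G$. Then $\operatorname{osc}(x)\operatorname{TV}(x)=4kh^2b$.

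Put $w=\max_{y\in K\cap G}\zeta_h(\cdot-y)$. Then $w\ge x$ on $K$, and $w$ vanishes on the corner squares of side $b$ of each $D_i$. With probability at least $3/4-e^{-1}>1/3$, we have $K\ne\emptyset$ and $|K\cap G|\le4qkb^2$. On this event, Lemma 1(b) and (10) give

$$\mathscr E(u\vee w)\le32qkb^2\psi(h)\le128kb^2\varphi(h/\ell).$$

Suppose that $\sum_{D_i}(u-x)^2\le h^2b^2/32$. Then $u\vee w\ge3h/4$ on at least half of the central square, and $u\vee w\le h/4$ on at least half of a corner square. By Lemma 3(a) and (5),

$$\mathscr E(u\vee w;D_i)\ge\frac{b^2}{50}\varphi\Big(\frac h{20b}\Big)\ge1000\,b^2\varphi(h/\ell).$$

This can happen for fewer than $k/2$ indices $i$. Hence $\mathbb E\|u-x\|^2\ge kh^2b^2/192$, and $\mathscr R(u)\ge b/768\ge cL$. □

**Remark 1** The upper bound holds for the worst choice of minimizer for each $K$. It therefore applies to the accumulation points of any algorithm whose objective values tend to the minimum of (1).

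## PERFORMANCE OF THE POTENTIALS

In this section, we use Theorem 1 to compare potentials. Write $H_R=\sum_{r\le R}1/r\asymp\log(1/q)$. For $p>1$, Hölder's inequality gives

$$\min\Big\{\sum_{r\le R}rd_r^p:\ d_r\ge0,\ \sum_{r\le R}d_r\ge h\Big\}=h^p\Big(\sum_{r\le R}r^{-1/(p-1)}\Big)^{1-p}.\tag{14}$$

For $p=2$, the minimum is $h^2/H_R$, and it is attained at $d_r=h/(rH_R)$.

By Lemma 7, no method has risk of smaller order than $q^{-1/2}$. We first identify the potentials that reach this order.

**Theorem 2** *Let $\varphi$ be a fixed potential satisfying Assumption 1(i). The following are equivalent.*

*(a) There is a constant $C_\varphi$ such that $\mathscr R(u)\le C_\varphi q^{-1/2}$ for all $q\le3/4$ and $N\ge L$.*

*(b) There are $p>2$ and $\kappa\ge1$ such that $\varphi(\lambda t)\le\kappa\lambda^p\varphi(t)$ for all $\lambda,t\in(0,1]$.*

*Proof:* By Theorem 1, (a) holds if and only if $L\le\Gamma R$ for some $\Gamma\ge1$ and all integers $R\ge2$.

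Assume (b). Let $h\le1$ and $\tau=h/(2R)$, and let $(d_r)$ attain $\psi(h)$. The terms $d_r\ge\tau$ have sum at least $R\tau$. Each of them satisfies $\varphi(d_r)\ge\kappa^{-1}(d_r/\tau)^p\varphi(\tau)$. Moreover,

$$\sum_{r\le R}r^{-1/(p-1)}\le\frac{p-1}{p-2}R^{(p-2)/(p-1)}.$$

By (14), there is $\eta\in(0,1]$, depending only on $p$ and $\kappa$, such that $\psi(h)\ge\eta R^2\varphi(\tau)\ge R^2\varphi(\eta\tau)$. Thus $L\le2R/\eta$.

Conversely, assume $L\le\Gamma R$ for all $R\ge2$, and put $g(t)=\varphi(t)/t^2$. By (8),

$$g\big(h/(\Gamma R)\big)\le\Gamma^2\psi(h)/h^2\qquad(0<h\le1).\tag{15}$$

Since $\psi(h)\le\varphi(h)$, we get $g(h/(\Gamma R))\le\Gamma^2g(h)$. This also holds for $R=1$. Using the monotonicity of $\varphi$ between consecutive points $h/(\Gamma R)$ and on $[h/\Gamma,h]$, we obtain

$$g(t)\le4\Gamma^2g(h)\qquad(0<t\le h\le1).\tag{16}$$

The choice $d_r=h/(rH_R)$ in (7) now gives $\psi(h)\le4\Gamma^2g(h)h^2/H_R$. Fix $R$ with $H_R\ge8\Gamma^4$, and put $\theta=1/(\Gamma R)$. Then (15) yields $g(\theta h)\le g(h)/2$ for all $h\le1$.

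Define $\gamma>0$ by $\theta^\gamma=1/2$. Iteration and (16) give $g(\lambda h)\le8\Gamma^2\lambda^\gamma g(h)$ for $0<\lambda\le1$. This is (b) with $p=2+\gamma$. □

The next result holds for each $q$ separately, so it also covers potentials tuned to the noise level.

**Corollary 1** *(a) If $\varphi(t)/t^2$ is nonincreasing for $t>0$, then $L\ge R\sqrt{H_R/2}$. For $\varphi(t)=t^2$, we have $L=R\sqrt{H_R}$.*

*(b) For the Huber function with any $\alpha>0$, we have $L\asymp\ell(1)$, and (4) holds.*

*Proof:* In (a), put $\ell_1=\ell(1)$. By (5) and the hypothesis, $\varphi(d)\le(d\ell_1+d^2\ell_1^2)\varphi(1/\ell_1)$ for all $d\ge0$. Taking $d_r=1/(rH_R)$ in (7) gives

$$R^2\le(R\ell_1+\ell_1^2)/H_R\le2\ell_1^2/H_R.$$

The value for $t^2$ follows from (14).

For (b), note that $\varphi_\alpha(t)\asymp\min\{t^2/\alpha,t\}$ for $t\ge0$. We claim that

$$\psi(h)\asymp\min\{h^2/(\alpha H_R),\,h\}.\tag{17}$$

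The choices $d_r=h/(rH_R)$ and $d_1=h$ give the upper bound. For the lower bound, if the terms $d_r>\alpha$ have sum at least $h/2$, they cost at least $h/4$. Otherwise, the remaining terms cost at least $h^2/(8\alpha H_R)$ by (14).

Solving (8) now gives

$$\ell(h)\asymp\min\big\{R\sqrt{H_R+h/\alpha},\ R^2(1+\alpha H_R/h)\big\}.$$

If $\alpha H_R\ge h$, the first entry is at most $\sqrt2R^2$. So in all cases $\ell(h)\asymp\min\{R\sqrt{H_R+h/\alpha},R^2\}$. This expression is nondecreasing in $h$, which proves (b). □

Table 1 collects the resulting orders. The rows for powers follow from (14), and from $\psi(h)=h$ when $p=1$.

**Table 1** Order of the risk under Assumption 1. The constants for powers may depend on $p$.

| Potential | Parameter | $\mathscr R(u)$ |
|---|---|---|
| Huber | $\alpha\le q$ | $q^{-1}$ |
| Huber | $q\le\alpha\le1/\log(1/q)$ | $(\alpha q)^{-1/2}$ |
| Huber | $\alpha\ge1/\log(1/q)$ | $q^{-1/2}\sqrt{\log(1/q)}$ |
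| $\lvert t\rvert^p$ | $1\le p<2$ | $q^{-1/p}$ |
| $\lvert t\rvert^p$ | $p=2$ | $q^{-1/2}\sqrt{\log(1/q)}$ |
| $\lvert t\rvert^p$ | $p>2$ | $q^{-1/2}$ (minimax) |

The lower bound in Theorem 1 uses small squares. We finally show that, at high noise, the Huber function incurs the same loss on well-separated edges. A *jump* of a binary image is a bond whose endpoints have different values. It is *isolated* if it is the middle bond of a straight run of $2\lceil L\rceil$ pixels that contains no other jump.

**Theorem 3** *There is an absolute constant $C_0$ with the following property. Let Assumption 1 hold with $\varphi=\varphi_\alpha$ and $q\le(\alpha\wedge1)/C_0$. If $x:\mathscr A\to\{0,1\}$ and at least half of its jumps are isolated, then*

$$\mathbb E\|u-x\|^2\asymp L\operatorname{TV}(x).$$

*Proof:* The upper bound is in Theorem 1. For the lower bound, we may assume that $V=\operatorname{TV}(x)>0$. We first estimate the minimal energy.

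For $y\in K$, let $r_y$ be the minimum of $R$ and the $|\cdot|_\infty$-distance from $y$ to $K\setminus\{y\}$. Let $\zeta^y$ be the spike of height $1$ centered at $y$, constructed with $r_y$ in place of $R$. It vanishes at all other clean pixels. By (17) and $H_R/H_r\le R/r$, its energy is at most $C(R/r_y)\psi(1)$.

For $r<R$, we have $\mathbb P(r_y=r\mid y\in K)\le8rq$. Hence $\mathbb E[R/r_y\mid y\in K]\le33$. With $v$ as in (13), the image

$$w=v+\max_{y\in K}(x-v)_+(y)\,\zeta^y-\max_{y\in K}(v-x)_+(y)\,\zeta^y$$

equals $x$ on $K$. Since $\varphi_\alpha(3t)\le9\varphi_\alpha(t)$, the computation in Lemma 5 gives

$$\mathbb E\,\mathscr E(w)\le C\ell(1)\,\varphi_\alpha(1/\ell(1))\,V\le CV/(\alpha L).$$

By Markov's inequality, there is an absolute constant $C_1\ge1$ such that, with probability at least $1/3$,

$$K\ne\emptyset\qquad\text{and}\qquad\mathscr E(u)\le C_1V/(\alpha L).\tag{18}$$

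Put $\varepsilon=1/(512C_1)$ and $n=\lceil\varepsilon L\rceil$. By (4), both $L$ and $\alpha L$ are at least $c\sqrt{C_0}$. Choose $C_0$ so large that $n\le2\varepsilon L$ and $4n\alpha\ge1$.

Consider the runs of $2n$ pixels centered at the isolated jumps. There are at least $V/2$ of them. Each pixel lies in at most four runs, and each bond in at most two.

Suppose that $\|u-x\|^2\le nV/256$. Then at least $V/4$ runs carry a squared error below $n/16$. Each half of such a run contains a pixel with $|u-x|<1/4$, so $u$ varies by at least $1/2$ along the run. By (6), the run has energy at least $2n\varphi_\alpha(1/(4n))=1/(16\alpha n)$. Thus

$$\mathscr E(u)\ge\frac V{128\alpha n}\ge\frac{2C_1V}{\alpha L}.$$

This is impossible on the event (18). Therefore $\mathbb E\|u-x\|^2\ge nV/768\ge cLV$. □

**Remark 2** The minimax order is compatible with the existing solvers. For $\varphi(t)=|t|^3$ and $K\ne\emptyset$, the function (1) is convex, has bounded level sets, and has a Lipschitz gradient on bounded sets. It thus meets the hypotheses of the convergence theorem in [6].

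## CONCLUSION

In this paper, we determined the order of the worst-case error of the two-phase method for every even convex potential vanishing only at zero, under independent and exactly detected noise of level at least $1/4$. For images of side at least $L$, the risk is comparable to the resolution length $L$ in (8). The minimax order is attained exactly by the superquadratic potentials of Theorem 2. Among potentials with $\varphi(t)/t^2$ nonincreasing, none improves on the quadratic one by more than an absolute factor.

The constants are not optimized, so these results describe the behavior as the noise level approaches one. They do not rank the potentials on a given photograph at moderate noise. Detection errors and nonconvex potentials remain to be studied.
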